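# A Sharp Capacity Law for In-context Prediction of Hidden Markov Models on Tree-like Expanders with Random Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that the context a language model needs to predict a Hidden Markov Model (HMM) depends on the HMM's entropy and mixing rate. We determine the optimal context length for a class of large HMMs. The alphabet is fixed, the number of states $M$ grows, and the emission rows are independent and random. Transitions follow a fixed number $d$ of permutations that form a locally tree-like expander. The answer depends on one entropy gap $\Delta$. When $\Delta>0$, a context of length $t$ serves $\exp(t\Delta\pm o(M\log M))$ hidden graphs. No predictor beats chance by a constant on more graphs than this, and *every* smaller family is predicted near-optimally by a single predictor. For random permutations, the optimal loss therefore drops abruptly from the chance level $h_0$ to the oracle level at $t\sim(d-1)M\log M/\Delta$. An oracle needs only the last $(1+o(1))\log M/\Delta$ tokens, while suffix-matching predictors need a context of $M^{h_0/\Delta+o(1)}$. The results are information-theoretic, and the optimal predictor is not claimed to be efficient.

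## 1 Introduction

Dai et al. [1] found that pre-trained large language models (LLMs) predict HMM sequences almost as well as a method given the true parameters. They measured the context length at which this happens. It grows with the entropies of the transitions and emissions, and with slower mixing. Their study raises a basic question: which law sets this length, and how far could a better learner shorten it?

Existing theory gives upper bounds and worst-case rates [3–6]. These do not locate the point where learning begins. The difficulty is the lower bound. Counting shows that a short context cannot *identify* a large model, but a learner might predict well while knowing only a small part of it.

We show that this is impossible for large HMMs with a fixed alphabet, independent random emission rows, and transitions along a bounded-degree, locally tree-like expander. On the scale $M\log M$, a small predictive advantage costs as much context as optimal prediction. Within this class, and when the gap $\Delta$ between the chance and oracle losses is positive, we make three contributions.

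1. We prove a **capacity law for contexts**. With $t$ tokens, any predictor beats chance by a constant on at most $\exp(t\Delta+o(M\log M))$ hidden graphs. Any family below this capacity can be predicted near-optimally. The graphs need not be random, and the upper limit applies to an LLM with any pre-training (Section 2).

2. We derive **the optimal learning curve for every prior**. For random graphs it is a step. If the chain moves at every step and the mean emission row is uniform, the step is at
$$T^*=\frac{(d-1)\,M\log M}{\log L-H(\mathbf A)-H(\mathbf B)},$$
where $L$ is the alphabet size and $H(\mathbf A),H(\mathbf B)$ are the transition and emission entropies. We also find the exchange rate between weights and context (Section 3.1).

3. We find **sharp thresholds for two kinds of baseline** used in [1]: the oracle with truncated memory, and suffix matching. The latter includes $n$-gram models whose counts omit the last $\log^2M$ tokens. It needs polynomially more context than the optimum (Section 3.2).

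## 2 Sparse HMMs and the Capacity of a Context

We describe the models (Section 2.1) and the prediction task (Section 2.2), and then state the main theorem (Section 2.3). Logarithms are natural.

### 2.1 HMM Background

**Hidden Markov model:** Fix integers $d,L\ge2$ and $r\ge1$, a positive probability vector $p=(p_1,\dots,p_d)$, and a holding probability $\lambda\in[0,1)$. Also fix any law $\nu$ on probability vectors over $[L]$. Only $M$ grows.

A *graph* is a tuple $G=(\sigma_1,\dots,\sigma_d)$ of permutations of $[M]$. Its edge $(x,a)$ has colour $a$ and leads from $x$ to $\sigma_ax$. The transition matrix is
$$\mathbf A(x,y)=\lambda\mathbf 1\{y=x\}+(1-\lambda)\sum_ap_a\mathbf 1\{y=\sigma_ax\}.$$
Thus at each step the chain *jumps* with probability $1-\lambda$, and successive jumps have independent colours drawn from $p$.

The rows of the emission matrix $\mathbf B$ are drawn independently from $\nu$. The initial state $X_0$ is uniform, hence stationary, and $O_t\sim\mathbf B(X_t,\cdot)$ for $t\ge1$. States, colours and jump times are all hidden.

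**Admissible graphs:** Put $n=\lceil(\log\log M)^2\rceil$. A state is *free* if distinct colour words of length at most $n$, including the empty word, lead from it to distinct states. A graph is *admissible* if:

- **(G1)** at most $M/n$ states are not free;
- **(G2)** $\|\mathbf A^rf\|_2\le\frac12\|f\|_2$ for every vector $f$ whose entries sum to zero.

For suitable $r$, uniformly random permutations are admissible with probability $1-o(1)$ (Appendix D). A *structure* is an admissible graph up to renaming of its states.

**Entropy:** Consider a reference process in which every jump reaches a new state. Let $\beta=(\beta_0,\beta_1,\dots)$ be independent draws from $\nu$. Let $N_t$ count the jumps up to time $t$, and draw $O^\circ_t\sim\beta_{N_t}$. Write $P_0$ for the law of $O^\circ$, and define
$$h_0=\lim_k\frac{H(O^\circ_{1:k})}k,\qquad I_0=\lim_k\frac{I(\beta;O^\circ_{1:k})}k,$$
$$\Delta=\big(I_0-(1-\lambda)H(p)\big)_+,\qquad h=h_0-\Delta .$$
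The limits exist (Appendix A). The gap $\Delta$ is the information a token gives about the hidden path, minus the new uncertainty that the path acquires per step.

If $\lambda=0$ and $\mathbb E\beta_0$ is uniform, then
$$h_0=\log L,\qquad \Delta=\big(\log L-H(\mathbf A)-H(\mathbf B)\big)_+. \tag{1}$$
Here $H(\mathbf A)=H(p)$ and $H(\mathbf B)=\mathbb EH(\beta_0)$ are the large-$M$ values of the entropies used in [1].

### 2.2 Prediction Setup

A *predictor* with context length $t$ is any map $q$ from $[L]^t$ to distributions on $[L]$. Its loss is
$$\ell_q(G,\mathbf B)=\mathbb E\big[-\log q(O_{t+1}\mid O_{1:t})\,\big|\,\mathbf B\big],\qquad \ell_q(G)=\mathbb E_{\mathbf B}\,\ell_q(G,\mathbf B).$$
The second quantity depends only on the structure.

We call $h_0$ the *chance level*. By (G1), a finite-order predictor for $P_0$ approaches it while knowing nothing about $G$ or $\mathbf B$. Our oracle is the exact conditional law of $O_{t+1}$ given $(G,\mathbf B,O_{1:t})$. It is at least as good as the Viterbi benchmark of [1].

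Throughout, $V=M\log M$.

### 2.3 Beating Chance Costs as Much as Reaching the Optimum

**Theorem 1 (Capacity law).** *Fix $d,L,r,p,\lambda,\nu$ and $\varepsilon>0$. For all sufficiently large $M$, the following hold at every context length $t$.*

*(a) On every admissible graph, the oracle's loss, averaged over $\mathbf B$, is at least $h-\varepsilon$.*

*(b) Suppose $\Delta>0$, and let $\mathcal Q$ be any finite set of predictors. The number of structures satisfying $\mathbb E_{\mathbf B}\min_{q\in\mathcal Q}\ell_q(G,\mathbf B)\le h_0-\varepsilon$ is at most*
$$|\mathcal Q|\exp(t\Delta+\varepsilon V).$$

*(c) Suppose $\Delta>0$. For every family $\mathcal G$ of at most $\exp(t\Delta-\varepsilon V)$ structures, some predictor $q$ has $\ell_q(G)\le h+\varepsilon$ for all $G\in\mathcal G$.*

When $\Delta=0$, part (a) says that even the oracle is at chance. When $\Delta>0$, every family $\mathcal G$ has its threshold at $t=\log|\mathcal G|/\Delta+o(V)$. Only the size of the family matters, however similar its members are.

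The theorem also controls the metrics of [1]. The predictor in (c) has expected KL divergence at most $2\varepsilon$ from the oracle, so its Hellinger distance and accuracy gap are small. In setting (1), a guess with accuracy at least $1/L+\gamma$ yields loss at most $\log L-2\gamma^2$: give the guess probability $1/L+\gamma$ and spread the rest evenly. Hence (b) applies to accuracy as well.

## 3 Impact of HMM Properties on the Threshold

### 3.1 In-context Scaling Laws

**Context length:** Let $\Pi$ be a prior on structures, and let $K(G)=-\log\Pi(G)$ be the description length of $G$. The Bayes-optimal loss is $\ell_\Pi(t)=H(O_{t+1}\mid O_{1:t})$, computed with $G\sim\Pi$.

**Corollary 1.** *Suppose $\Delta>0$ and fix $\varepsilon>0$. For large $M$, every prior $\Pi$ on structures, and every $t\ge\log M$,*
$$h_0-\Delta\,\Pi\{K\le t\Delta+\varepsilon V\}-\varepsilon\ \le\ \ell_\Pi(t)\ \le\ h_0-\Delta\,\Pi\{K\le t\Delta-\varepsilon V\}+\varepsilon .$$

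So the optimal gain over chance is a rescaled distribution function of the description length.

**Number of states and pre-training:** Suppose a model has $wV$ nats of weights, so that it is a set of at most $e^{wV}$ predictors. We allow pre-training to select the best member for the true $(G,\mathbf B)$. Pure in-context learning is the case $w=0$.

**Corollary 2.** *Suppose $\Delta>0$ and the permutations are independent and uniform. Fix $0\le w<d-1$ and $\varepsilon>0$, and put*
$$T^*=(d-1-w)\,M\log M/\Delta .$$
*The least expected loss of a model with $wV$ nats of weights is $h_0+o(1)$ for $\log M\le t\le(1-\varepsilon)T^*$. It is $h+o(1)$ for $t\ge(1+\varepsilon)T^*$.*

To leading order, one token of context replaces $\Delta$ nats of weights.

**Entropy:** In setting (1), $\Delta$ depends on the two entropies only through their sum. The threshold diverges as that sum approaches $\log L$.

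**Mixing rate:** For random graphs, the spectral gap $1-|\lambda_2(\mathbf A)|$ is of order $1-\lambda$. If each state emits a single uniformly random symbol, then
$$(1-\tfrac1L)\log(L-1)-H(p)\ \le\ \frac{\Delta}{1-\lambda}\ \le\ (\log L-H(p))_+ . \tag{2}$$
When the left side is positive, $T^*$ is therefore of order $M\log M/(1-|\lambda_2|)$. The inverse gap in the spectral upper bound of [1] is thus necessary for every learner on these models.

### 3.2 Comparison to Baselines

The *truncated oracle* knows $(G,\mathbf B)$ and sees the last $k$ tokens. Its loss is $f_G(k)=H(O_{k+1}\mid O_{1:k},\mathbf B)$.

For count-based methods, put $g=\lceil\log^2M\rceil$ and call $O_{1:t-g}$ the *corpus*. A *suffix-matching predictor* is any function of the corpus and of the longest suffix of $O_{1:t}$ that occurs in it. This includes $n$-gram models of any order fitted to the corpus, with smoothing, interpolation or back-off.

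**Theorem 2.** *Suppose $\Delta>0$, fix $\varepsilon>0$, and put $k^*=\log M/\Delta$. Uniformly over admissible graphs:*

*(a) $f_G(k)\ge h_0-o(1)$ for $k\le(1-\varepsilon)k^*$, and $f_G(k)=h+o(1)$ for $k\ge(1+\varepsilon)k^*$.*

*(b) If $t\le M^{h_0/\Delta-\varepsilon}$, every suffix-matching predictor has loss at least $h_0-o(1)$. If $t\ge M^{h_0/\Delta+\varepsilon}$, a smoothed $n$-gram model fitted to the corpus has loss $h+o(1)$.*

The exponent $h_0/\Delta$ exceeds one, because $h\ge(1-\lambda)H(p)>0$. Table 1 compares the methods.

| Method | Knows $(G,\mathbf B)$ | Threshold | Example |
|---|---|---|---|
| Truncated oracle | yes | $\log M/\Delta$ | $\log_2M$ |
| Optimal in-context learner | no | $(d-1)M\log M/\Delta$ | $M\log_2M$ |
| Suffix matching | no | $M^{h_0/\Delta+o(1)}$ | $M^{2+o(1)}$ |

*Table 1: Thresholds on random graphs. The example has $d=2$, uniform $p$, $\lambda=0$, and one of $L=4$ symbols assigned uniformly at random to each state.*

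### 3.3 Why Partial Knowledge Does Not Help

The main step is Theorem 1(b). We turn any predictor that beats chance into a short description of $G$.

First we record a random *skeleton*, which has one outgoing edge at most states and two at a small fraction. This costs slightly more than $V$ nats. Of that cost, $V$ nats are recovered at the end, because each structure has about $M!$ labellings.

The skeleton branches enough to give almost every state a signature, namely the law of the output of a short walk on the skeleton. A predictor that beats chance singles out a rare set of continuations, and only $M^{o(1)}$ signatures favour any one rare set. A martingale argument shows that the true state is usually among them when the prediction succeeds. By expansion, the successful stretches cross almost every edge.

The observations, the emissions and the skeleton therefore determine $G$ up to a small multiple of $V$ nats. Each token carries only about $\Delta$ nats about the model, which gives (b).

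Part (c) then follows from an area argument. The total excess loss of a Bayes predictor is at most about the entropy of its prior. By (b), this entire budget is spent before the threshold.

## 4 Guidelines for Practitioners

Dai et al. [1] propose reading properties of data from in-context learning curves. For the models studied here, our results qualify that reading in two ways.

**Guideline 1:** *A flat curve does not show that the data are unpredictable.* In Corollary 2, the optimal learner stays at chance until $(1-\varepsilon)T^*$, although the oracle's advantage is the constant $\Delta$.

**Guideline 2:** *Inspect curves before averaging over systems.* By Corollary 1, a gradual optimal curve on the scale $M\log M$ reflects a spread of description lengths. A prior with concentrated description length gives a step.

## 5 Related Works

**Learning and predicting HMMs.** Spectral guarantees [1, 3] require $L\ge M$. Han, Jiang and Wu [4] obtain minimax prediction rates over all HMMs, for $t\gtrsim M(M+L)$, through redundancy bounds. On our families, such an argument gives excess loss about $\log|\mathcal G|/t$, which at the threshold is still the whole gap $\Delta$. Classical converses for universal coding [11] likewise concern cumulative loss.

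Sharan et al. [5] show that a window of $\log M/\varepsilon$ gives average KL error $\varepsilon$ for every HMM, and they analyze the resulting $n$-gram learner. Theorem 2 gives the sharp window and exponent for our class.

The closest model is that of [6]. It proves polynomial learnability for sparse, well-conditioned transitions with few short cycles and random sparse emissions, and an impossibility result for dense random graphs. It does not give a sharp threshold. A learning transition for Baum–Welch was studied numerically in [7], and the algorithms that LLMs use on small HMMs are examined in [2].

**Automata.** The quantity $(d-1)M\log M$ is familiar from the enumeration and VC dimension of automata [12]. Algorithms for typical or random automata [13, 14] see the input word. Here that word is hidden, which produces the term $H(p)$ in $\Delta$.

**Techniques.** All-or-nothing transitions are known for sparse regression [8] and planted subgraphs [9]. Area arguments come from coding theory; see [10]. Appendix A adapts the standard analysis of random tree codes [15]. Turning a predictor into a short description follows the reconstruction method of pseudorandomness [16]. To our knowledge, the skeleton argument and the resulting law for arbitrary families are new.

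## 6 Discussion & Takeaways

**One gap sets three scales:** For these HMMs, $\Delta$ determines the memory of the oracle and the context of the best learner. Together with $h_0$, it also determines the context needed for suffix matching.

**Existing gaps:** The results are asymptotic, with fixed degree and alphabet, and losses are averaged over random emissions. They do not cover the small models tested in [1], or alphabets that grow with $M$. Theorem 1 does not resolve context lengths below the scale $M\log M$. It limits what any LLM can do, but does not say that an LLM attains the limit.

**Open question:** Can a polynomial-time learner reach $T^*$ on random graphs? Theorem 2 shows that suffix matching cannot.

---

# Appendices

- Appendix A: Entropy Rates
- Appendix B: From Prediction to List Decoding
- Appendix C: Proof of Theorem 1
- Appendix D: Proofs for Section 3.1
- Appendix E: Proof of Theorem 2

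**Notations:** Unless stated otherwise, $G$ is a fixed admissible graph, and probabilities average over $\mathbf B$ and the trajectory. All $o(\cdot)$ terms are uniform in $G$, the predictor and the context length. Constants may depend on the fixed parameters.

Deleting symbols that are never emitted, we assume that $\mathbb E\beta_0$ has positive entries. We repeatedly use the following fact: from a free state, the next $n$ steps, averaged over $\mathbf B$, have the law of the reference process.

## A Entropy Rates

**Lemma 1.** *The limits $h_0$ and $I_0$ exist. Moreover:*

*(i) As $M\to\infty$, $f_G(t)\ge h-o(1)$ for all $t$.*

*(ii) If $\Delta>0$, then $-T^{-1}\log\mathbb P(O_{1:T}\mid\mathbf B,X_0)\to h$ in $L^1$ as $M,T\to\infty$. The same holds with $X_{T+1}$ in place of $X_0$.*

*(iii) There are laws $R=R_{M,T}$ on $[L]^T$, not depending on $(G,\mathbf B)$, such that $-T^{-1}\log R(O_{1:T})\to h_0$ in $L^1$ as $M,T\to\infty$.*

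*Proof.* **• Independent blocks:** Cut time into blocks of fixed length $k\ge2$. For block $i$, define:

- $S_i$: the number of jumps and the position of the first one;
- $\Gamma_i$: the colours used;
- $Z_i$: the emission rows of the states entered;
- $Y_i$: the observations from the first jump to the end of the block, empty if there is no jump.

In the reference process these quadruples are i.i.d. Put
$$\alpha=H(Y_1\mid S_1),\quad\alpha'=H(Y_1\mid S_1,Z_1),\quad\omega=H(\Gamma_1\mid S_1)=k(1-\lambda)H(p).$$
Each $S_i$ takes at most $(k+1)^2$ values, and $Y_i$ omits at most $1/(1-\lambda)$ symbols on average. Hence
$$H(O^\circ_{1:mk})=m(\alpha+O(\log k)),\qquad H(O^\circ_{1:mk}\mid\beta)=m(\alpha'+O(\log k)).$$
Letting $m\to\infty$ and then $k\to\infty$ shows that the limits exist. It also gives $\alpha=kh_0+O(\log k)$ and $\alpha'=k(h_0-I_0)+O(\log k)$. Thus
$$\min(\alpha,\omega+\alpha')=kh+O(\log k).$$

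**• Lower bound on the entropy:** Fix $m$, let $M$ be large enough that $mk\le n$, and start from a free state. Write $S,\Gamma,Z,Y$ for the variables of the first $m$ blocks. Then
$$\mathbb P(Y\mid\mathbf B,S)=\sum_{v}\prod_{i=1}^mp(v_i)\,\mathbb P(Y_i\mid S_i,Z_i(v)).$$
Here $v=(v_1,\dots,v_m)$ ranges over colour words with the segment lengths given by $S$. The factor $p(v_i)$ is the product of the colour probabilities, and $Z_i(v)$ lists the rows along segment $i$.

Condition on $(S,\Gamma,Z,Y)$ and average over the rows off the true path. Group the words $v$ by the number $j$ of initial segments that they share with $\Gamma$. Bound the likelihood of segment $j+1$ by one. Later segments lie off the true path and have fresh independent rows. The average is therefore at most
$$\sum_{j=0}^m\exp\Big(-\sum_{i\le j}\xi_i-\sum_{i\ge j+2}\zeta_i\Big),$$
where $\xi_i=-\log[p(\Gamma_i)\mathbb P(Y_i\mid S_i,Z_i)]$ and $\zeta_i=-\log\mathbb P(Y_i\mid S_i)$.

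The pairs $(\xi_i,\zeta_i)$ are i.i.d. and nonnegative, with means $\omega+\alpha'$ and $\alpha$. Jensen's inequality, the strong law and Fatou's lemma give
$$H(Y\mid\mathbf B,S)\ge m\min(\alpha,\omega+\alpha')-o(m).$$
The left side is at most the entropy of $O_{1:mk}$ given $\mathbf B$ and this start. By the Markov property, $H(O_{1:T}\mid\mathbf B,X_0)$ is superadditive in $T$. Taking $k$ and then $m$ large, and using (G1), we obtain
$$H(O_{1:T}\mid\mathbf B,X_0)\ge T(h-o(1))\qquad(M,T\to\infty). \tag{3}$$
Since $f_G(t)$ decreases to $\lim_TH(O_{1:T}\mid\mathbf B)/T$, part (i) follows.

**• Block averages:** Let $\phi_i$ be a fixed function of the trajectory in block $i$ and of the rows within $k$ jumps of its starting state. Suppose $\mathbb E[\phi_1^2\mid\mathbf B,X_0]=O_k(1)$. Then
$$\operatorname{Var}\Big(\frac1m\sum_{i\le m}\phi_i\Big)=O_k(1/m+1/M). \tag{4}$$
Indeed, given $\mathbf B$, the covariances decay geometrically by (G2). Also, changing one row changes $\mathbb E[\phi_1\mid\mathbf B]$ by $O_k(1/M)$, so its variance is $O_k(1/M)$ by the Efron–Stein inequality.

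For (iii), code each block by the equal mixture of $P_0$ and the uniform law, and code leftover symbols uniformly. The code length of a block is bounded, with mean $H(O^\circ_{1:k})+O(1)$ for large $M$. Apply (4), and let $k$ grow slowly with $\min(M,T)$.

For (ii), take $\phi_1=-\log\mathbb P(O_{1:k},X_k\mid\mathbf B,X_0)$. There are at most $L^kd^{k+1}$ outcomes, so the moment condition holds. Since $X_0$ and $\Gamma_1$ determine $X_k$, for large $M$ we have
$$\mathbb E\phi_1\le\omega+\alpha'+O(\log k)=kh+O(\log k),$$
where the equality uses $\Delta>0$.

The variable $W=-\log\mathbb P(O_{1:T}\mid\mathbf B,X_0)$ is at most $\sum_{i\le\lceil T/k\rceil}\phi_i$. Since $k$ is arbitrary, (4) gives $\mathbb E(W-Th)_+=o(T)$. Together with (3), this gives convergence in $L^1$.

**• Time reversal:** The reversed process is the same model with permutations $\sigma_a^{-1}$. The argument above used only (G2) and freeness of almost all states at each fixed depth. Condition (G2) passes to the transpose. If two inverse words of length at most $j$ agree at a state, their common endpoint is not free, so this happens for at most $d^{j+1}M/n$ states. The claim for $X_{T+1}$ follows. ∎

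## B From Prediction to List Decoding

Fix $\gamma>0$ and $\eta,\rho\in(0,1)$. In this appendix, $q$ is a predictor with context length $t$ that may depend on $(G,\mathbf B)$, and
$$\mathbb E_{\mathbf B}\,\ell_q(G,\mathbf B)\le h_0-\gamma. \tag{5}$$

### B.1 Rare Continuations

Put $e^{-C_0}=(1-\lambda)\min_o\mathbb E\beta_0(o)$. Forcing a jump after each of the first $u$ symbols gives
$$P_0(o_{1:j})\ge e^{-C_0u}P_0(o_{u+1:j}),\qquad 0\le u\le j. \tag{6}$$
Call $S\subset[L]^n$ *rare* if $P_0(S)\le e^{-\gamma n/2}$. Let $S^{(u)}$ be the set of its words with their first $u$ symbols deleted. Put $n_0=\lfloor n\min(\gamma/(8C_0),1/4)\rfloor$. By (6), a rare set satisfies
$$P_0(S^{(u)})\le e^{-\gamma n/4}\qquad(u\le2n_0). \tag{7}$$

For $s\ge t$, let $Q_s$ be the law on $[L]^n$ obtained by continuing $O_{1:s}$ with $q$, always applied to the last $t$ symbols. The set
$$S_s=\{v:Q_s(v)\ge e^{\gamma n/2}P_0(v)\}$$
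is rare. Let $E_s$ be the event that $O_{s+1:s+n}\in S_s$.

**Lemma 2.** *There is a constant $c_1>0$, independent of $\eta$ and $\rho$, such that $\mathbb P(E_s)\ge2c_1$ for large $M$.*

*Proof.* Let $U=\log(Q_s/P_0)(O_{s+1:s+n})$. By (6), $U\le C_0n$. By stationarity and (5), the mean of $-\log Q_s$ is at most $n(h_0-\gamma)$. By (G1), the mean of $-\log P_0$ is at least $(1-1/n)H(O^\circ_{1:n})\ge(n-1)h_0$. Hence
$$\gamma n-h_0\le\mathbb EU\le\gamma n/2+C_0n\,\mathbb P(E_s).$$
Take $c_1=\gamma/(6C_0)$. ∎

### B.2 The Skeleton

Independently at each state $x$, draw a colour $c(x)\sim p$. With probability $1-\eta$ put $c'(x)=c(x)$, and otherwise draw $c'(x)\sim p$ afresh. These draws are independent of $\mathbf B$ and the trajectory. The *skeleton* $F$ records both colours and their targets at every state.

The *$F$-walk* holds with probability $\lambda$, and otherwise chooses between the two recorded edges by a fair coin. It emits according to $\mathbf B$. Let $P^F_y$ be the law of its output from initial state $y$.

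Put $m=\lceil n^{3/4}\rceil$ and $m'=\lceil2m/(1-\lambda)\rceil$. Then $\log\log M=o(m)$ and $m'=o(n_0)$. With probability $1-o(1)$, at least $m$ jumps occur in $m'$ steps.

Call $y$ *branching* if:

- distinct colour words of length at most $n$ that $F$ permits from $y$ lead to distinct states;
- the law $(w_z)$ of the $F$-walk after $m$ jumps satisfies $\sum_zw_z^2\le\log^{-2}M$.

Averaged over $F$, two independent $F$-walks at the same new state separate at their next jump with probability $\kappa=\frac\eta2(1-\sum_ap_a^2)>0$. So for free $y$, $\mathbb E\sum_zw_z^2=(1-\kappa)^m$. By Markov's inequality, a free state is branching with probability $1-o(1)$.

For $0\le u\le n_0$, define the list
$$\Lambda(S,u)=\{y\text{ branching}:P^F_y(S^{(u)})\ge\rho\},$$
where $P_y^F$ is applied to the first $n-u$ outputs. This list is determined by $F,\mathbf B,S,u$, with no further knowledge of $G$.

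**Lemma 3 (Lists are short).** *With probability $1-o(1)$, every rare $S$ and every $u\le n_0$ satisfy*
$$|\Lambda(S,u)|\le D:=d^{2n+2}L^n.$$

*Proof.* Fix $F,S,u$ and a branching state $y$. The time $\tau$ of the $m$-th jump is independent of the state $z$ that it reaches. If the output lies in $S^{(u)}$ and $\tau=j\le m'$, then the output from time $j$ onward lies in $S^{(u+j-1)}$. Therefore
$$P^F_y(S^{(u)})\le o(1)+\sum_zw_zY_z,$$
where
$$Y_z=\sum_{j\le m'}\mathbb P(\tau=j)\,\mathbb P\big(\text{the $F$-walk first emitting from $z$ outputs a word in }S^{(u+j-1)}\,\big|\,\mathbf B\big).$$
The variables $Y_z\in[0,1]$ depend on disjoint sets of rows, so they are independent. Averaged over $\mathbf B$, each of these walks has output law $P_0$. Thus $\mathbb EY_z\le e^{-\gamma n/4}$ by (7). For large $M$, Hoeffding's inequality gives
$$\mathbb P_{\mathbf B}\big(y\in\Lambda(S,u)\big)\le\exp(-\tfrac12\rho^2\log^2M)\le M^{-2}.$$

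This event depends only on rows within $n$ jumps of $y$. Since the $\sigma_a$ are permutations, such a neighbourhood meets at most $d^{2n+2}$ neighbourhoods, including itself. A list longer than $D$ therefore contains $L^n$ states with disjoint neighbourhoods. This has probability at most $M^{L^n}M^{-2L^n}$. A union bound over at most $n2^{L^n}$ pairs $(S,u)$ finishes the proof. ∎

**Lemma 4 (Lists contain the true state).** *For $s\ge t$ and $0\le u\le n_0$,*
$$\mathbb P\big(E_s,\ X_{s+u}\notin\Lambda(S_s,u)\big)\le2\rho+e_u,$$
*where $e_u\ge0$ and $\sum_{u\le n_0}e_u=o(n)$.*

*Proof.* Let $\mathcal F_u$ be generated by $\mathbf B$ and the whole trajectory, including jumps and colours, up to time $s+u$. Put $\psi_u=\mathbb P(E_s\mid\mathcal F_u)$.

Let $\psi^F_u$ be the probability, given $\mathcal F_u$ and $F$, that the $F$-walk from $X_{s+u}$ completes $O_{s+1:s+u}$ to a word of $S_s$. Then $\psi_u^F\le P^F_{X_{s+u}}(S_s^{(u)})$.

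We have $\mathbb P(E_s,\psi_u\le2\rho)\le2\rho$. The state $X_{s+u}$ is free and branching with probability $1-o(1)$. If such a state is outside the list and $\psi_u>2\rho$, then $|\psi^F_u-\psi_u|\ge\rho$. By Chebyshev's inequality, it suffices to prove
$$\sum_{u\le n_0}\mathbb E\big[(\psi^F_u-\psi_u)^2\mathbf 1\{X_{s+u}\text{ free}\}\big]=o(n). \tag{8}$$

**• Two walks on the skeleton:** Let $a_1,a_2,\dots$ be the colours of the jumps after time $s+u$. Define
$$\varphi_j(a)=\mathbb P(E_s\mid\mathcal F_u,a_{1:j})-\psi_u\in[-1,1].$$
Condition on $\mathcal F_u$ with $X_{s+u}$ free. Then $(\psi^F_u-\psi_u)^2$ is the mean of $\varphi_n(a)\varphi_n(a')$ over the colour words $a,a'$ of two independent $F$-walks.

Now average over $F$. Each word has i.i.d. letters with law $p$. The first $m$ letters of the two words agree with probability $(1-\kappa)^m$. Given two different prefixes of length $m$, the walks continue through disjoint sets of new states, so their remaining letters are independent draws from $p$. Hence
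$$\mathbb E_F(\psi^F_u-\psi_u)^2\le(1-\kappa)^m+\mathbb E\big[|\varphi_m|\,\big|\,\mathcal F_u\big].$$

**• Martingale increments:** Let $J$ be the event that at least $m$ jumps occur in the next $m'$ steps. The variable $\operatorname{sign}(\varphi_m)\mathbf 1_J$ is $\mathcal F_{u+m'}$-measurable, so
$$\mathbb E|\varphi_m|=\mathbb E\big[\operatorname{sign}(\varphi_m)(\mathbf 1_{E_s}-\psi_u)\big]\le\mathbb E|\psi_{u+m'}-\psi_u|+\mathbb P(J^c).$$
The martingale $(\psi_u)$ lies in $[0,1]$ and has orthogonal increments. Thus $\sum_u\mathbb E(\psi_{u+m'}-\psi_u)^2\le m'$. By Cauchy–Schwarz,
$$\sum_{u\le n_0}\mathbb E|\psi_{u+m'}-\psi_u|\le\sqrt{(n_0+1)m'}=o(n).$$
This proves (8). ∎

## C Proof of Theorem 1

Part (a) is Lemma 1(i). For the other parts we may assume $\varepsilon<1$.

### C.1 Proof of Part (b)

There are at most $e^{dV}$ graphs, so we may assume $t\le dV/\Delta$. Let $\mathcal W$ be the set of admissible *labelled* graphs that satisfy the condition in (b). It is closed under renaming states.

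Fix $G\in\mathcal W$. Apply Appendix B to the minimizing $q\in\mathcal Q$, with $\gamma=\varepsilon$ and $\eta=\varepsilon/4$. The value of $\rho$ is chosen below.

Run the HMM to time $T=t+Mn=t+o(V)$. Consider the $M$ blocks with starting times $s=t,t+n,\dots,T-n$. Call a block *successful* if $E_s$ holds. Its *test steps* are the steps $X_{s+u-1}\to X_{s+u}$ for which $u\le n_0$ is a positive multiple of $r+1$. Each block has $n_1=\Theta(n)$ test steps.

**• Any large set of blocks covers most edges:** We claim that there is $c_2>0$, independent of $\rho$, for which the following holds with probability $1-o(1)$:

> (∗) For every set of at least $c_1M$ blocks and every set $\mathcal S$ of at least $\eta M$ edges, at least $c_2n_1M$ test steps of those blocks traverse an edge of $\mathcal S$.

Fix both sets, and let $N$ count these steps. Obtain $\tilde{\mathbf A}$ from $\mathbf A$ by halving the weight of every edge in $\mathcal S$. We use the $L^2$ norm of the uniform distribution. Then $\|\tilde{\mathbf A}\|\le1$. Also $\|\tilde{\mathbf A}\mathbf 1\|$ is bounded away from one, because $\mathcal S$ has at least $\eta M/d$ sources.

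Let $f$ be a unit vector whose mean-zero part has norm $b$. By (G2),
$$\|\tilde{\mathbf A}\mathbf A^rf\|\le\min\Big\{\sqrt{1-\tfrac34b^2},\ \|\tilde{\mathbf A}\mathbf 1\|+b\Big\}\le1-c$$
for a constant $c>0$.

The expectation $\mathbb E2^{-N}$ equals $\langle\mathbf 1,\mathbf C\mathbf 1\rangle$, where the product $\mathbf C$ has a factor $\tilde{\mathbf A}$ for each chosen test step and a factor $\mathbf A$ for every other step. Each test step is followed by at least $r$ other steps, so $\mathbb E2^{-N}\le(1-c)^{c_1n_1M}$.

For small $c_2$, Markov's inequality gives $\mathbb P(N<c_2n_1M)\le e^{-\Omega(nM)}$. A union bound over the $2^{M+dM}$ choices of sets proves (∗).

**• Most edges appear in the lists:** Call a test step *listed* if $X_{s+u-1}\in\Lambda(S_s,u-1)$ and $X_{s+u}\in\Lambda(S_s,u)$. Choose $\rho=c_1c_2/10$.

By Lemma 4, the expected number of unlisted test steps in successful blocks is at most $(4\rho+o(1))n_1M$. So this number is below $c_2n_1M$ except with probability at most $c_1/2$. By Lemma 2, at least $c_1M$ blocks are successful with probability at least $c_1$.

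Apply (∗) to the successful blocks and the set of edges that no listed step traverses. We conclude that, with probability at least $c_1/3$, all of the following hold:

1. Fewer than $\eta M$ edges are traversed by no listed step.
2. Every list has at most $D$ members (Lemma 3).
3. At most $2\eta M$ states have $c(x)\ne c'(x)$.

**• Describing the graph:** On this event, $G$ is determined by $(O_{1:T},\mathbf B)$ and the following data.

| Data | Number of choices, at most |
|---|---|
| The predictor $q$ | $\lvert\mathcal Q\rvert$ |
| The skeleton $F$ | $d^{2M}M^{(1+2\eta)M}$ |
| A set of listed steps, one for each edge that has one | $2^{Mn}$ |
| The colour and two list positions of each such step | $(dD^2)^{dM}$ |
| The targets of the remaining edges | $M^{\eta M}$ |

Let $\mathcal L(o,\mathbf B)$ be the set of all graphs that can be described in this way from $(o,\mathbf B)$. It does not depend on $G$. Since $\log D=O(n)$ and $Mn=o(V)$,
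$$|\mathcal L(o,\mathbf B)|\le|\mathcal Q|\,e^{(1+3\eta+o(1))V}. \tag{9}$$

**• Finalizing the proof:** The ratio $\mathbb P(O_{1:T}\mid\mathbf B)/\mathbb P(O_{1:T}\mid\mathbf B,X_0)$ has mean at most one. So Markov's inequality and Lemma 1(ii)–(iii) give, with probability $1-o(1)$,
$$\mathbb P(O_{1:T}\mid\mathbf B)\le e^{t\Delta+o(V)}R(O_{1:T}).$$
Intersecting with the preceding event, we obtain for each $G\in\mathcal W$
$$\frac{c_1}4\le e^{t\Delta+o(V)}\,\mathbb E_{\mathbf B}\sum_oR(o)\,\mathbf 1\{G\in\mathcal L(o,\mathbf B)\}.$$
Summing over $G$ and using (9) gives $|\mathcal W|\le|\mathcal Q|e^{t\Delta+(1+3\eta+o(1))V}$.

By (G2), an admissible graph is connected. An automorphism, meaning a permutation that commutes with every $\sigma_a$, is therefore determined by the image of one state. So each structure has at least $(M-1)!=e^{(1-o(1))V}$ labellings. Dividing by this number proves (b). ∎

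### C.2 Proof of Part (c)

Fix $\delta>0$ and any prior $\Pi$ on structures. Apply (b) to the Bayes predictor with context length $u$. It has loss at most $h_0-\delta$ on at most $e^{u\Delta+\delta V}$ structures. Those among them with $K>u\Delta+2\delta V$ have total prior mass at most $e^{-\delta V}$. Using (a) as well, for large $M$ we get
$$\ell_\Pi(u)\ge h+\Delta\,\Pi\{K>u\Delta+2\delta V\}-2\delta. \tag{10}$$

Now let $\Pi$ be supported on $\mathcal G$. A predictor can ignore old tokens, so we may take $t=\lceil(\log|\mathcal G|+\varepsilon V)/\Delta\rceil=O(V)$. Put $t_1=\lceil\log|\mathcal G|/\Delta\rceil$.

**• The total area:** Choose one labelled representative of each structure. Given the hidden path, the counts of each symbol at each state are sufficient for $\mathbf B$. Hence
$$I(\mathbf B;O_{1:t}\mid G)\le I(\mathbf B;O_{1:t}\mid G,X_{1:t})\le ML\log(1+t/M)=o(V).$$
By Lemma 1(ii), $H(O_{1:t}\mid G,\mathbf B)\le th+o(V)$. Therefore
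$$\sum_{u<t}(\ell_\Pi(u)-h)=H(O_{1:t})-th\le H(\Pi)+o(V). \tag{11}$$

**• The area before $t_1$:** We have $\mathbb EK=H(\Pi)$ and $\Pi\{K>\log|\mathcal G|+x\}\le e^{-x}$. Summing (10) gives
$$\sum_{u<t_1}(\ell_\Pi(u)-h)\ge\int_{2\delta V}^{2\delta V+t_1\Delta}\Pi\{K>x\}\,dx-2\delta t_1\ge H(\Pi)-O(\delta V)-1.$$

**• Finalizing the proof:** Subtract this from (11). By stationarity, $\ell_\Pi$ is nonincreasing, and $t-t_1\ge\varepsilon V/\Delta-1$. Thus $\ell_\Pi(t)\le h+O(\delta/\varepsilon)+o(1)$. For small $\delta$ and large $M$, this is at most $h+\varepsilon/2$, uniformly in $\Pi$.

Mixing a predictor with the uniform law at weight $\varepsilon/4$ adds at most $\varepsilon/2$ to its loss. Predictors with all probabilities at least $\varepsilon/(4L)$ form a compact convex set, on which each $\ell_q(G)$ is continuous and convex. The minimax theorem now gives one predictor with loss at most $h+\varepsilon$ on every member of $\mathcal G$. ∎

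## D Proofs for Section 3.1

**Corollary 1.** The lower bound is (10).

For the upper bound, fix $k$. By (G1), the law of $O_{1:k+1}$ is within total variation distance $1/n$ of $P_0$. Taking $k$ large and using monotonicity gives $\ell_\Pi(t)\le h_0+o(1)$ for every prior and every $t\ge\log M$. This settles the case $t\Delta<\varepsilon V$.

Otherwise put $t'=t-M$, and let $Z$ indicate the event $K\le t\Delta-\varepsilon V$. At most $e^{t'\Delta-\varepsilon V/2}$ structures have $Z=1$. Use Theorem 1(c) on them and the preceding bound on the rest. This gives
$$H(O_{t'+1}\mid O_{1:t'},Z)\le h_0-\Delta\,\Pi\{Z=1\}+\varepsilon/2.$$
The claim follows, because
$$M\ell_\Pi(t)\le H(O_{t'+1:t}\mid O_{1:t'})\le\log2+M\,H(O_{t'+1}\mid O_{1:t'},Z).\qquad∎$$

**Random graphs are admissible.** Exploring all words of length at most $n$ from one state reveals $M^{o(1)}$ values. A repetition has probability at most $M^{-1+o(1)}$, so (G1) holds with probability $1-o(1)$.

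For (G2) we use two published results.

- Bordenave and Collins [17]: take a fixed polynomial in independent uniform permutation matrices, restricted to zero-sum vectors. Its norm converges in probability to the norm of the same polynomial in the generators of the free group, in the regular representation.
- Haagerup [18]: convolution by a function $f$ supported on reduced words of length $j$ has norm at most $(j+1)\|f\|_2$.

Write $\mathbf A=\lambda\mathbf I+(1-\lambda)\mathbf P$. For each fixed $j$, these results give $\|\mathbf P^j\|\le(j+1)\|p\|_2^j+o(1)$ on zero-sum vectors, with probability $1-o(1)$. On that subspace,
$$\|\mathbf A^r\|\le(r+1)\big(\lambda+(1-\lambda)\|p\|_2\big)^r+o(1),$$
which is below $1/2$ for a large fixed $r$.

The same bound shows that the nontrivial eigenvalues of $\mathbf P$ have modulus at most $\|p\|_2+o(1)$. Hence
$$(1-\lambda)(1-\|p\|_2-o(1))\le1-|\lambda_2(\mathbf A)|\le2(1-\lambda).$$

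**Corollary 2.** Each structure has between $(M-1)!$ and $M!$ labellings. So each has probability $e^{-(d-1+o(1))V}$, and there are $e^{(d-1+o(1))V}$ of them.

Below the threshold, Theorem 1(b) shows that the structures on which the model beats chance by any fixed amount have probability $o(1)$. A smoothed finite-order predictor for $P_0$ gives the matching upper bound.

Above the threshold, split the structures into $\lfloor e^{wV}\rfloor$ nearly equal families and apply Theorem 1(c) to each. Its predictors have bounded loss, so inadmissible graphs contribute $o(1)$. Theorem 1(a) gives the matching lower bound. ∎

**Inequality (2).** Here the $\beta_j$ are uniform symbols. The output depends on $\beta$ only through $(N_k,\beta_{0:N_k})$. Hence $I(\beta;O^\circ_{1:k})\le(1+k(1-\lambda))\log L$.

For the lower bound, condition on $N_1$, which changes the information by at most $\log2$. The nonzero increments of $\beta_{N_1},\beta_{N_1+1},\dots$ modulo $L$ are i.i.d. uniform on $L-1$ values. They are independent of the times at which the output changes, and each change reveals the next one. The expected number of changes is $(k-1)(1-\lambda)(1-1/L)$. Thus $I_0\ge(1-\lambda)(1-1/L)\log(L-1)$. ∎

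## E Proof of Theorem 2

**• Short windows:** By monotonicity, take $k=\lfloor(1-\varepsilon)k^*\rfloor$ with $\varepsilon<1$. Suppose that $f_G(k)\le h_0-\gamma$ along a sequence of graphs, for some fixed $\gamma>0$. Apply Appendix B to the truncated oracle, with $s=t=k$, $\eta=1/2$ and $\rho=c_1/4$.

By Lemmas 2–4, there is a time $j\in[k,k+n_0]$ such that, with probability at least $c_1$, the list at time $j$ contains $X_j$ and has at most $D$ members. Add all successors to that list, and replace longer lists by the empty set. This gives a set of size at most $(d+1)D$, determined by $(G,F,\mathbf B,O_{1:j})$, that contains $X_{j+1}$ with probability at least $c_1$.

By Lemma 1, with probability $1-o(1)$,
$$\mathbb P(O_{1:j}\mid\mathbf B,X_{j+1})\le e^{j(\Delta+o(1))}R(O_{1:j}).$$
Given $(F,\mathbf B)$, the state $X_{j+1}$ is uniform. Summing over observation words and members of the set gives
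$$c_1-o(1)\le\frac{(d+1)D}M\,e^{j(\Delta+o(1))}=M^{-\varepsilon+o(1)},$$
a contradiction.

**• Long windows:** Let $k=\lceil(1+\varepsilon)k^*\rceil$. By Lemma 1(ii),
$$\sum_{j<k}(f_G(j)-h)=H(O_{1:k}\mid\mathbf B)-kh\le(1+o(1))\log M.$$
For any fixed $\delta\in(0,1)$, the terms with $j\le(1-\delta)k^*$ contribute at least $(1-\delta-o(1))\log M$. By monotonicity, $f_G(k)-h\le\delta\Delta/\varepsilon+o(1)$. Together with Lemma 1(i), this proves (a).

**• Probabilities of words:** Let $W_k=-\log\mathbb P(O_{1:k}\mid\mathbf B)$. Since $\mathbb E[R(O_{1:k})e^{W_k}]\le1$, Lemma 1(iii) gives
$$\mathbb E(W_k-kh_0)_+=o(k)\qquad(M,k\to\infty). \tag{12}$$
If also $k\le(1-\delta)k^*$, part (a) gives $\mathbb EW_k\ge k(h_0-o(1))$. In that range, $W_k/k\to h_0$ in probability.

By (G2), $\mathbf A^j(x,y)=(1+o(1))/M$ uniformly for $j\ge g/2$. So for $k=O(\log M)$, given $\mathbf B$, the joint law of the corpus and $O_{t-k+1:t+1}$ is within a factor $1+o(1)$ of the product of its marginals. Losses are nonnegative, so we may compute them under this product law. Write $U=O_{t-k+1:t}$.

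**• Short contexts:** If $t\le g$, the corpus is empty and the loss is at least $f_G(0)\ge h_0-o(1)$.

Otherwise take $k=\lfloor(1-\delta)k^*\rfloor$, with $\delta\in(0,1)$ and $\delta h_0/\Delta<\varepsilon/3$. With probability $1-o(1)$, $\mathbb P(U\mid\mathbf B)\le M^{-h_0/\Delta+\varepsilon/2}$. The corpus contains at most $t\le M^{h_0/\Delta-\varepsilon}$ words of length $k$, so $U$ occurs in it with probability $o(1)$.

When $U$ does not occur, the prediction is a function of $U$ and the corpus. When it does, replace the prediction by the uniform law, which adds at most $o(1)$ to the loss. Under the product law, any function of $U$ and the corpus has loss at least $f_G(k)\ge h_0-o(1)$.

**• Long contexts:** Take $k=\lceil(1+\delta)k^*\rceil$ with the same $\delta$. By (12), with probability $1-o(1)$, both $U$ and $UO_{t+1}$ have probability at least $M^{-h_0/\Delta-\varepsilon/2}$ given $\mathbf B$.

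For either word, let $N$ count its occurrences starting at positions $1,\dots,t-g-k$. Given $\mathbf B$ and the word, $N$ has mean $\mu\ge(1-o(1))M^{\varepsilon/2}$. Separating pairs of positions at distance more than $g$ gives
$$\mathbb EN^2\le(2g+1)\mu+(1+o(1))\mu^2.$$
Thus $N/\mu\to1$ in probability. The ratio of the two counts is therefore $(1+o(1))\mathbb P(O_{t+1}\mid U,\mathbf B)$ with probability $1-o(1)$.

Predict with the empirical conditional law, taken to be uniform when $U$ has count zero, and mix it with the uniform law at a fixed weight $\delta'$. The loss is bounded, and its mean is at most $f_G(k)-\log(1-\delta')+o(1)$. Letting $\delta'\to0$ slowly and applying (a) gives loss at most $h+o(1)$. Lemma 1(i) gives the matching lower bound. ∎
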